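# Uniqueness of Phase Retrieval with Partially Coherent Random Illumination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coherent diffraction pattern does not distinguish a complex-valued object from its shifted and twin images, whatever the illumination. Two patterns under independent random illuminations are known to do so. It is proved here that the two patterns need not be recorded separately. Their *sum* almost surely determines any given object whose support has rank $\ge 2$, up to a global phase, with no constraint on its values and no knowledge of its support. Two generic samples per object pixel suffice, and this number is optimal.

The main tool is a uniqueness theorem for an *arbitrary* coherence function without zeros, for which there is no polynomial to factor. Under one random phase mask, the only ambiguities are almost surely the shifts and inversions that are symmetries of the coherence function. Two kinds of support need an extra hypothesis in this theorem, and examples show that both are true exceptions.

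## 1. Introduction

Lensless imaging with X-rays, electrons or visible light requires the recovery of an object from the intensity of its far field. The classical uniqueness theory for this problem assumes a perfectly coherent beam. The intensity is then a polynomial times its conjugate, and the ambiguities can be read off from its factors.

In this way Bruck and Sodin [3] and Hayes [8] showed that a generic object in two or more dimensions is determined up to global phase, shift and conjugate inversion. Fannjiang [5] moved the randomness from the object to the illumination, and obtained the same conclusion almost surely for every given object whose support is not on a line. He removed the shifted and twin images either by constraining the values of the object or by recording a second pattern under an independent illumination.

We ask what becomes of these results when the beam falling on the random mask is only *partially coherent*. The simplest instance is already of interest: is the object still determined if the two exposures in [5] are accumulated on one detector frame?

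Let $\mathcal N\subset\mathbb Z^d$ be a finite box. An object is a function $f:\mathbb Z^d\to\mathbb C$ vanishing outside $\mathcal N$. The beam is described by a known positive semidefinite matrix $\Gamma(m,n)$, $m,n\in\mathcal N$, its *coherence function*. It passes through a known phase mask $\lambda$, with $|\lambda(n)|=1$, and then through the object. The diffraction pattern is

$$
I_f(w)=\sum_{k}C_f(k)\,e^{-2\pi i k\cdot w},\qquad w\in[0,1]^d, \tag{1}
$$

where

$$
C_f(k)=\sum_{m-n=k}\Gamma(m,n)\,\lambda(m)f(m)\,\overline{\lambda(n)f(n)}. \tag{2}
$$

The coherent case is $\Gamma\equiv1$. For a Schell-model beam, $\Gamma(m,n)=\gamma(m-n)$, division by $\gamma(k)$ restores the coherent data. In general there is no such reduction. Nor can a double exposure first be separated into two arbitrary fields: two $N\times N$ fields have $4N^2$ real parameters, while the pattern has only $(2N-1)^2$.

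Partially coherent data are routinely inverted numerically [16, 17]. Hohage, Karimi and Müller [9] prove uniqueness for partially coherent holographic imaging, but their data are intensity correlations rather than a mean intensity. We know of no uniqueness theorem for (2) with a general $\Gamma$.

For unconstrained objects, the guarantees for coded diffraction use several separately recorded patterns [4, 5, 12]. With one coherent pattern the twin image remains an exact solution [5, 11]. Single-shot methods therefore add an image prior [10] or a further modulation plane behind the object [11, 18].

Our basic result (Theorem 2) takes the place of irreducibility. For every $\Gamma$ without zero entries, and apart from two kinds of exceptional support, partial coherence almost surely creates *no new ambiguity*. Moreover, a shifted or twin image survives only if it comes from a symmetry of $\Gamma$.

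This gives an exact criterion for uniqueness (Corollary 1). It also answers the question about double exposures, with no exceptional supports of rank $\ge2$ (Theorem 3). For illuminations with continuous random phases, this strengthens the two-pattern theorem [5, Theorem 6]. The data can be reduced to $2|\mathcal N|$ samples of the one pattern (Corollary 2), against roughly $2^{d+1}|\mathcal N|$ samples in [5].

Section 2 describes the ambiguities that can survive partial coherence, and Section 3 states that there are no others. Section 4 derives the uniqueness results. Section 5 gives examples and Section 6 concludes. Theorem 2 is proved in the Appendix.

## 2. Ambiguities under partial coherence

Let $\Sigma$ be the support of $f$, let $S=|\Sigma|$, and let $P$ be the convex hull of $\Sigma$. The *rank* of $\Sigma$ is $\dim P$. Its *spacing* $\kappa$ is the greatest common divisor of all coordinates of all vectors in $\Sigma-\Sigma$. Thus $\kappa=1$ as soon as $\Sigma$ contains two adjacent pixels.

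A *solution* is an object $g$ with $I_g=I_f$. We say that $f$ is *determined* if every solution has the form $e^{i\theta}f$. A *random phase mask* is one whose law is absolutely continuous with respect to Haar measure on the torus $(\mathbb S^1)^{\mathcal N}$.

The coherent theory rests on the following result.

**Theorem 1** ([5, Theorem 2 and Remark 2]). *If $\Sigma$ has rank $\ge2$ and $\lambda$ is a random phase mask, then almost surely $\sum_n\lambda(n)f(n)z^n$ is irreducible as a Laurent polynomial.*

A nonzero Laurent polynomial vanishes only on a null subset of the torus. Hence a set that is not Zariski dense meets the torus in a null set. Likewise, a rational identity that holds on a subset of the torus of positive measure holds identically. All events below are semialgebraic, and so measurable.

From now on $\Sigma$ has rank $\ge 2$ and $\Gamma$ has no zero entry, unless stated otherwise.

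A *motion* is a shift $\sigma n=n+\tau$ or an inversion $\sigma n=c-n$ of $\mathbb Z^d$. For a matrix $X$ indexed by lattice points, put

$$
X^\sigma(m,n)=\begin{cases}X(\sigma m,\sigma n)&\text{for a shift},\\ X(\sigma n,\sigma m)&\text{for an inversion}.\end{cases}
$$

In both cases the two arguments on the right differ by $m-n$.

**Definition.** A motion $\sigma$ with $\sigma\Sigma\subset\mathcal N$ is a *symmetry* if there is $u:\Sigma\to\mathbb C^*$ such that

$$
\Gamma^\sigma(m,n)\,u(m)\overline{u(n)}=\Gamma(m,n)\qquad(m\ne n\text{ in }\Sigma), \tag{3}
$$

$$
\sum_{n\in\Sigma}|f(n)|^2\,\Gamma^\sigma(n,n)\,|u(n)|^2=\sum_{n\in\Sigma}|f(n)|^2\,\Gamma(n,n). \tag{4}
$$

This notion depends on $\Gamma$ and $|f|$, but not on the mask. Since $S\ge3$, equation (3) fixes $u$ up to a unimodular constant. Define an object $f_\sigma$ with support $\sigma\Sigma$ by

$$
(\lambda f_\sigma)(\sigma n)=\begin{cases}(u\lambda f)(n)&\text{for a shift},\\ \overline{(u\lambda f)(n)}&\text{for an inversion}.\end{cases} \tag{5}
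$$

By (3) and (4), $f_\sigma$ is a solution. We call the objects $e^{i\theta}f_\sigma$ the *trivial associates* of $f$. For $\Gamma\equiv1$ they are the shifted and twin images of [5].

**Remark 1.** For distinct $m,n,p\in\Sigma$, let

$$
B=\Gamma(m,n)\Gamma(n,p)\Gamma(p,m) \tag{6}
$$

be the Bargmann invariant [2], and define $B^\sigma$ in the same way from $\Gamma^\sigma$. By (3), a symmetry satisfies $\arg B^\sigma=\arg B$.

Now let $g$ be any solution, with support $\Omega$, and let $Q$ be the convex hull of $\Omega$. A vertex of $Q-Q$ is a difference of two points of $Q$ in only one way. The support of $C_g$ therefore has convex hull $Q-Q$, and so

$$
Q-Q=P-P. \tag{7}
$$

Put $W(m,n)=\Gamma(m,n)f(m)\overline{f(n)}$. The rank-one matrix $X=(\lambda g)(\lambda g)^*$ satisfies

$$
\sum_{\substack{q,q'\in\Omega\\ q-q'=k}}\Gamma(q,q')X(q,q')=\sum_{\substack{m,n\in\Sigma\\ m-n=k}}W(m,n)\frac{\lambda(m)}{\lambda(n)}\qquad(k\in\mathbb Z^d). \tag{8}
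$$

We shall study (8) for arbitrary rank-one matrices $X=ab^T$, for each of the finitely many $\Omega\subset\mathcal N$ that satisfy (7). A comparison of support functions gives a fact that will be used twice:

$$
\text{if } Q_1,Q_2\subset Q\text{ are polytopes and }Q_1-Q_2=Q-Q,\text{ then }Q_1=Q_2=Q. \tag{9}
$$

## 3. Relative uniqueness

**Theorem 2.** *Let $\Gamma$ have no zero entry, let the support $\Sigma$ of $f$ have rank $\ge2$ and spacing $\kappa$, and let $\lambda$ be a random phase mask. Suppose that one of the following holds.*

*(i) $\Sigma$ is not the set of four vertices of a parallelogram.*

*(ii) $\Sigma=\{m,m',n,n'\}$ with $m+m'=n+n'$, and the cross-ratio*

$$
\operatorname{cr}(\Gamma)=\frac{\Gamma(m,n)\,\Gamma(m',n')}{\Gamma(m,n')\,\Gamma(m',n)}
$$

*differs from $\operatorname{cr}(\Gamma^\sigma)$ for every nonzero shift $\sigma$ with $\sigma\Sigma\subset\mathcal N$.*

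*Then, with probability one, every solution supported in a coset of $\kappa\mathbb Z^d$ is a trivial associate of $f$. In particular, if $\kappa=1$, the solutions are exactly the trivial associates.*

**Remark 2.** The last conclusion applies to every object with at least five nonzero pixels, not all collinear, of which two are adjacent. The degree of coherence may be arbitrarily low and the number of modes arbitrarily large. Some condition on zeros is needed, since for the identity matrix $\Gamma$ the pattern records only $\|f\|$.

**Remark 3.** The mask can be absorbed into the object. So for a fixed $\Gamma$ and no mask, the conclusion holds for almost every object with support $\Sigma$. This extends the generic uniqueness theorem of [3, 8] to partial coherence.

The proof, given in the Appendix, treats the mask values as indeterminates. Although (2) is not a product, its leading terms multiply as if it were. This shows that (8) has at most two rank-one solutions. A discriminant argument shows that they are rational in the mask, and the rational solutions can be written down.

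## 4. Uniqueness

### 4.1. Prescribed coherence

**Corollary 1.** *Under the assumptions of Theorem 2, let $\kappa=1$. If the identity is the only symmetry, then $f$ is almost surely determined. Otherwise $f$ is almost surely not determined.*

*Proof.* For the identity, $u$ is a unimodular constant, so the first claim follows from Theorem 2.

Let $\sigma$ be another symmetry and suppose $f_\sigma=e^{i\theta}f$. Then $\sigma\Sigma=\Sigma$, so $\sigma$ is an inversion. By (5), $\lambda(n)\lambda(\sigma n)$ is proportional on $\Sigma$ to a fixed function. This has probability zero, because $\sigma$ has at least two orbits in $\Sigma$. ∎

### 4.2. Double and multiple exposures

**Theorem 3.** *Let $f$ be any complex-valued object whose support has rank $\ge2$. Let $r\ge2$, and let $\lambda_j(n)=\rho_j(n)\mu_j(n)$ for $1\le j\le r$ and $n\in\mathcal N$. Suppose the amplitudes $\rho_j(n)>0$ are fixed and the unimodular factors $\mu_j(n)$ have an absolutely continuous joint law. Then with probability one $f$ is determined by the single pattern*

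$$
I_f(w)=\sum_{j=1}^r\Big|\sum_n\lambda_j(n)f(n)e^{-2\pi i n\cdot w}\Big|^2 .
$$

*Proof.* We may take the $\mu_j(n)$ to be independent and uniform. The pattern is (1) with no mask and with coherence function

$$
\Gamma_\mu(m,n)=\sum_{j=1}^r\rho_j(m)\rho_j(n)\frac{\mu_j(m)}{\mu_j(n)}. \tag{10}
$$

Multiplying every $\mu_j$ by one independent uniform mask $\lambda$ does not change the law of $\mu$. By Fubini's theorem and Theorem 2, it therefore suffices to prove the following three statements.

*Step 1. Almost surely every solution is supported in a coset of $\kappa\mathbb Z^d$.*

Fix $\Omega$ satisfying (7) and a character $\chi$ of $\mathbb Z^d/\kappa\mathbb Z^d$. Allow the $\mu_j(n)$ to range over $\mathbb C^*$, and consider (8) with $\lambda\equiv1$ and $\Gamma=\Gamma_\mu$. Its right side vanishes unless $k\in\kappa\mathbb Z^d$. Hence, if $X$ is a rank-one solution, so is

$$
X^\chi(q,q')=\chi(q-q')X(q,q').
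$$

Let $Z$ be the constructible set of those $\mu$ for which some rank-one solution has $X^\chi\ne X$. It is enough to show that $Z$ is not Zariski dense. A dense constructible set is also dense in the Euclidean topology. So we need only find one point $\mu^0$ outside the Euclidean closure of $Z$.

Take $\mu_j^0(n)=\nu(n)/\rho_j(n)$, where $\nu$ is a phase mask. Then

$$
\Gamma_{\mu^0}(m,n)=\nu(m)\nu'(n),\qquad \nu'(n)=\nu(n)^{-1}\sum_j\rho_j(n)^2 .
$$

For $X=ab^T$, the system becomes $GG'=AA'$, where

$$
G=\sum\nu(q)a(q)z^q,\qquad G'=\sum\nu'(q)b(q)z^{-q},
$$

$$
A=\sum\nu(n)f(n)z^n,\qquad A'=\sum\nu'(n)\overline{f(n)}z^{-n}.
$$

By Theorem 1, $A$ and $A'$ are irreducible for almost every $\nu$. They differ by a unit only if $\Sigma=c-\Sigma$ for some $c$ and $\nu(n)\nu(c-n)$ is proportional on $\Sigma$ to a fixed function. This is a null event. Fix $\nu$ for which $A$ and $A'$ are irreducible and coprime.

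For any solution at $\mu^0$, the Newton polytopes of $G$ and $G'$ are $Q$ and $-Q$, by (9). So $G$ and $G'$ are $A$ and $A'$ in some order, up to reciprocal units. In particular $G$ and $G'$ are coprime, and $X^\chi=X$.

Suppose that points $\mu^i\in Z$ tend to $\mu^0$, with solutions $X_i\ne X_i^\chi$. The $X_i$ are bounded, since otherwise a limit of $X_i/\|X_i\|$ would give nonzero $G,G'$ with $GG'=0$. Along a subsequence, $X_i$ and $X_i^\chi$ therefore converge to the same solution $X=ab^T$ at $\mu^0$.

Their normalized differences accumulate at a nonzero tangent vector $\dot ab^T+a\dot b^T$ to the manifold of rank-one matrices. The system is linear in $X$, so

$$
\dot GG'+G\dot G'=0,
$$

where $\dot G,\dot G'$ are formed from $\dot a,\dot b$. Thus $G$ divides $\dot G$. The exponents of $\dot G$ lie in $Q$, so $\dot G=tG$ for a constant $t$, and then $\dot G'=-tG'$. The tangent vector is therefore zero, a contradiction.

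*Step 2. Almost surely $\Gamma_\mu$ satisfies the hypotheses of Theorem 2.*

The diagonal entries of (10) are positive constants. Each off-diagonal entry is an irreducible Laurent polynomial in $\mu$. Indeed, it is linear in $\mu_1(m)$, with a unit as leading coefficient and a nonzero constant term. In particular, almost surely no entry vanishes.

Up to units, $\Gamma_\mu(m,n)$ depends on the variables at both sites $m,n$ and on no others. Entries belonging to different unordered pairs are therefore coprime. A nonzero shift moves some point of $\Sigma$ out of $\Sigma$. By unique factorization, the two cross-ratios in (ii) are different rational functions, so their values almost surely differ.

*Step 3. Almost surely the identity is the only symmetry.*

Suppose $\sigma\ne\mathrm{id}$ is a symmetry for a set of $\mu$ of positive measure. Write $\Gamma=\Gamma_\mu$, and choose noncollinear $m,n,p\in\Sigma$. No motion other than the identity preserves a triangle, so we may assume $\sigma m\notin\{m,n,p\}$.

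By Remark 1, $B^\sigma\overline B=B\,\overline{B^\sigma}$. On replacing $\overline{\Gamma(q,q')}$ by $\Gamma(q',q)$, this becomes an identity of Laurent polynomials. The prime $\Gamma^\sigma(m,n)$ divides the left side. The only factor on the right that belongs to the same pair of sites is $\Gamma^\sigma(n,m)$. These two primes therefore differ by a unit.

Their Newton polytopes are a simplex with $r$ vertices and its negative, so $r=2$. The two primes then have the forms $\alpha_1t_1+\alpha_2t_2$ and $\alpha_1/t_1+\alpha_2/t_2$, with monomials $t_j$ and constants $\alpha_j>0$. It follows that $\alpha_1=\alpha_2$.

Start from $\mu\equiv1$ and change the sign of $\mu_1(\sigma m)$. This gives a point of the torus at which

$$
\Gamma^\sigma(m,n)=0\ne\Gamma(m,n). \tag{11}
$$

Put $\Theta=\Gamma/\Gamma^\sigma$, entrywise. For each $q\in\Sigma$ choose two other points $q_1\ne q_2$ of $\Sigma$, and define the rational function

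$$
V_q=\frac{\Theta(q,q_1)\,\Theta(q_2,q)}{\Theta(q_2,q_1)}.
$$

Whenever $\sigma$ is a symmetry, (3) gives $V_q=|u(q)|^2$. The relations

$$
V_q=\overline{V_q},\qquad V_qV_{q'}=|\Theta(q,q')|^2\quad(q\ne q'),
$$

$$
\sum_q|f(q)|^2\,\Gamma^\sigma(q,q)V_q=\sum_q|f(q)|^2\,\Gamma(q,q)
$$

thus hold on a set of positive measure. Hence they hold at every point of the torus where $\Gamma$ has no zero entry.

By the first two relations, the $V_q$ are real and of one sign. By the third, they are positive and bounded independently of $\mu$. Hence $|\Gamma(m,n)|\le C\,|\Gamma^\sigma(m,n)|$ on a dense subset of the torus, for a constant $C$. By continuity this contradicts (11). ∎

### 4.3. Number of samples

The count below is the standard one for frames [1]. The threshold of twice the dimension also appears in quantum state tomography [6].

**Corollary 2.** *In Theorem 3, sample the pattern at $2|\mathcal N|$ independent uniform points of $[0,1]^d$, chosen independently of the illumination. Then with probability one the samples determine $f$.*

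*Proof.* Fix an illumination for which the full pattern determines $f$, and put $L=|\mathcal N|$. The matrices $gg^*\ne ff^*$ form a semialgebraic set of dimension $2L-1$. For each of them, $I_g-I_f$ is a nonzero trigonometric polynomial, whose zero set in the $d$-torus has dimension at most $d-1$. The bad $2L$-tuples of sample points therefore form a semialgebraic set of dimension at most $2L-1+2L(d-1)<2Ld$. ∎

The next observation shows that this number of samples and the rank condition are both sharp.

**Proposition 1.** *Let $H_1,\dots,H_{2L-1}$ be positive semidefinite Hermitian forms on $\mathbb C^L$, with $L\ge2$. The vectors determined up to phase by the values of these forms make up a null set.*

*Proof.* If $H=\sum H_j$ is singular, adding a vector from its kernel changes none of the values. Otherwise, $f\neq0$ is determined exactly when $[f]$ is alone in its fibre under the real-analytic map

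$$
(H_1/H,\dots,H_{2L-2}/H):\mathbb{CP}^{L-1}\to\mathbb R^{2L-2}.
$$

If the Jacobian vanishes identically, the constant rank theorem gives a fibre of positive dimension through almost every point. If not, almost every point is regular. A fibre consisting of one regular point would make the degree modulo 2 equal to one. That degree is zero, because the map is not surjective. ∎

Thus $2|\mathcal N|-1$ samples almost never suffice, under any illumination. Also, the pattern of an object on $L\ge2$ consecutive lattice points of a line is fixed by $2L-1$ samples. Almost no such object is determined, so Theorem 3 fails in rank one.

## 5. Examples

All three examples have $d=2$.

**Example 1: a twisted beam removes the twin image.** Apart from its amplitude profile, the twisted Gaussian Schell-model beam [15] has

$$
\Gamma(m,n)=\exp\big(-\alpha|m-n|^2+i\beta\det(m,n)\big),\qquad|\beta|\le2\alpha .
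$$

Every shift that keeps $\Sigma$ in $\mathcal N$ is a symmetry, with $u(n)=e^{-i\beta\det(n,\tau)}$. The phase of (6) is $\beta\det(n-m,p-m)$, and an inversion reverses its sign.

Suppose this number lies outside $\pi\mathbb Z$ for one triple in $\Sigma$. Then no inversion is a symmetry. For the objects of Remark 2, an arbitrarily small twist thus eliminates the twin image. If the support also touches all four sides of $\mathcal N$, the object is almost surely determined.

**Example 2: the parallelogram is exceptional.** Let $f=1$ on $\Sigma=\{0,1\}^2$, and let $\mathcal N$ contain a disjoint translate $\Sigma'$. Fix $0<\gamma<1$. Put $\Gamma(m,n)=\gamma$ if exactly one of $m,n$ lies in $\{(1,0),(0,1)\}$, and $\Gamma(m,n)=1$ otherwise. This is a Gram matrix. For $\lambda=e^{i\phi}$,

$$
I_f=U^2+V^2+2\gamma\cos\theta\;UV,\qquad \theta=\tfrac12(\phi_{00}+\phi_{11}-\phi_{10}-\phi_{01}),
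$$

where $U(w)$ and $V(w)$ are the real fringe amplitudes of the two diagonals.

Copy $\lambda f$ to $\Sigma'$, where the beam is coherent. Rotate the phase of one diagonal so that $\theta$ becomes $\theta'$, with $\cos\theta'=\gamma\cos\theta$. Dividing by the mask gives a solution. It is not a trivial associate, for otherwise (5) would give $|u|=1$ and (3) would give $\gamma=1$.

**Example 3: the coset condition is needed.** Let $f=1$ on $\Sigma=\{(0,0),(2,0),(0,2)\}$. Let $\Omega\subset\mathcal N$ be a translate of the hexagon $\{\pm(1,0),\pm(0,1),\pm(1,-1)\}$, disjoint from $\Sigma$. Define a real symmetric $\Gamma$ with unit diagonal and the following other entries:

- $2\varepsilon$ on the three long diagonals of the hexagon;
- $\pm\varepsilon$ on its other chords, with opposite signs on opposite chords;
- $\varepsilon$ on all remaining pairs.

For small $\varepsilon>0$ this matrix is positive definite.

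On $\Sigma$, any mask has the form $e^{i(\theta+\xi\cdot n)}$. Put $(\lambda g)(n)=2^{-1/2}e^{i\xi\cdot n}$ on $\Omega$. Opposite chords cancel in (2), and $C_g=C_f$. So, for every mask, this three-point object has the same pattern as a six-point object.

## 6. Conclusions

The relative uniqueness produced by a random mask does not depend on the factorization of the intensity. It persists for every coherence function without zeros (Theorem 2), outside the exceptional cases illustrated in Section 5. The shifted and twin images survive exactly when they are symmetries of the beam (Corollary 1).

Two mutually incoherent random modes leave no such symmetry. One pattern then determines any given object of rank $\ge2$ (Theorem 3), from the least possible number of samples (Corollary 2).

These statements concern exact data and a known coherence function. As in [5], the exceptional null set of masks depends on the object. No claim is made about stability or about the convergence of algorithms.

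## Appendix A. Proof of Theorem 2

The use of Newton polytopes to study factorization goes back to Ostrowski; see [7]. The piecewise linear functions below are those of tropical geometry [13]. Lemma 2 adapts the classical argument that a chain of triangles makes a polytope indecomposable [14].

Fix $\Omega\subset\mathcal N$ that satisfies (7) and lies in a coset of $\kappa\mathbb Z^d$. Regard the $\lambda(n)$, $n\in\Sigma$, as indeterminates. Let $R=\mathbb C[\lambda^{\pm1}]$, let $K_0$ be its fraction field, and let $K$ be an algebraic closure of $K_0$.

Until the last subsection, a *solution* means a rank-one matrix $X=ab^T$ over $K$ that satisfies (8). It is *rational* if its entries lie in $K_0$. It is *trivial* if some motion $\sigma$ with $\sigma P=Q$ satisfies

$$
\Gamma^\sigma(m,n)X^\sigma(m,n)=W(m,n)\frac{\lambda(m)}{\lambda(n)}\qquad\text{for all }m\ne n\text{ in }\mathbb Z^d, \tag{12}
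$$

with both sides extended by zero.

### A.1. Degrees

A *degree* on $K$ is the negative of a real-valued non-Archimedean valuation that is trivial on $\mathbb C$. Every degree on $K_0$ extends to $K$.

A weight $\omega\in\mathbb R^\Sigma$ defines a degree on $K_0$ by

$$
\deg_\omega\sum_\alpha c_\alpha\lambda^\alpha=\max\{\omega\cdot\alpha:c_\alpha\ne0\}.
$$

For each $\omega$ we fix an extension to $K$. Call $\omega$ *generic* if its entries are linearly independent over $\mathbb Q$.

Given a degree and nonzero vectors $a,b$ over $K$, put

$$
h_a(x)=\max_q\big(\deg a(q)+q\cdot x\big),\qquad (a\star b)(k)=\sum_{q-q'=k}\Gamma(q,q')a(q)b(q').
$$

**Lemma 1.** *We have $a\star b\neq0$ and $h_{a\star b}(x)=h_a(x)+h_b(-x)$ for all $x\in\mathbb R^d$.*

*Proof.* Off finitely many hyperplanes, the two maxima on the right are attained at single points $q,q'$. Since $\deg\Gamma(q,q')=0$, the corresponding term strictly dominates all others and cannot cancel. The identity extends by continuity. ∎

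For any degree, put $\omega(n)=\deg\lambda(n)$ and

$$
\ell_n(x)=\omega(n)+n\cdot x,\qquad h_+=\max_{n\in\Sigma}\ell_n,\qquad h_-=-\min_{n\in\Sigma}\ell_n .
$$

Lemma 1 applies to both sides of (8), with kernels $\Gamma$ and $W$. So every solution $X=ab^T$ satisfies

$$
h_a(x)+h_b(-x)=h_+(x)+h_-(x). \tag{13}
$$

At $x=0$ this reads

$$
\max_{q,q'}\deg X(q,q')=\max\omega-\min\omega. \tag{14}
$$

We record three further facts.

*Integrality.* The degree attached to a prime of $R$ has $\omega=0$, so by (14) all entries of solutions have nonpositive degree. An element of $K_0$ that is a complex polynomial in such entries thus has no prime in its denominator. It therefore lies in $R$.

*Leading entries.* Let $U_{mn}$ be the open convex set of $x$ at which $\ell_m$ is the unique largest and $\ell_n$ the unique smallest of the $\ell_p$. Suppose it is nonempty. On $U_{mn}$ the two convex functions on the left of (13) have an affine sum, so both are affine. Their maxima are attained there at single points $q,q'$, with $q-q'=m-n$. We say that $X$ *leads at* $(q,q')$ on $U_{mn}$. Equation (8) with $k=m-n$ gives

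$$
\Gamma(q,q')X(q,q')=W(m,n)\frac{\lambda(m)}{\lambda(n)}+\text{an element of lower degree}. \tag{15}
$$

*Tilts.* For $t\in(\mathbb C^*)^d$, extend $\lambda(n)\mapsto t^n\lambda(n)$ to an automorphism $\varphi_t$ of $K$. The map

$$
X(q,q')\longmapsto t^{q'-q}\,\varphi_t\big(X(q,q')\big) \tag{16}
$$

permutes the solutions. We grade $R$ by $\mathbb Z^d$, giving $\lambda(n)$ the grade $n$.

### A.2. Convex summands

If $h$ is a maximum of finitely many affine functions, let $\operatorname{Newt}(h)$ be the convex hull of its gradients. This polytope is additive in $h$. We have $\operatorname{Newt}(h_\pm)=\pm P$, and $\operatorname{Newt}(h_a)$ is the convex hull of the support of $a$.

Let $M(x)$ and $M'(x)$ be the sets of $p\in\Sigma$ at which $\ell_p(x)$ is largest and smallest, respectively.

**Lemma 2.** *Let $\omega$ be generic. Let $h,h'$ be maxima of finitely many affine functions, with $h+h'=h_++h_-$.*

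*(a) If $S\ge4$, then $h-sh_+-s'h_-$ is affine for some $s,s'\in[0,1]$.*

*(b) If $S\geq3$ and $\operatorname{Newt}(h')=-\operatorname{Newt}(h)$, the same holds with $s+s'=1$.*

*Proof.* Partition $\mathbb R^d$ into the convex cells on which $(M,M')$ is constant.

If $M\cap M'=\emptyset$, the cell is defined by strict inequalities and by $|M|+|M'|-2$ equations $\ell_p=\ell_{p'}$. The linear parts of these equations are independent, since a dependence would give a rational relation among the $\omega(p)$. So the cell has codimension $|M|+|M'|-2$. If $M\cap M'\neq\emptyset$, then $M=M'=\Sigma$, and the codimension is $S-1$ for the same reason.

The sets $M(x)$ are the vertex sets of the simplices of a triangulation of $P$. It is given by the upper faces of the convex hull of the points $(p,\omega(p))$. The sets $M'(x)$ give a second triangulation.

The function $h$ is affine on each open cell. Across a *wall*, meaning a cell of codimension one, exactly one of $\nabla h_+,\nabla h_-$ jumps. The jump of $\nabla h$ is a multiple of that jump. Since $h$ and $h'$ are convex, the multiple lies in $[0,1]$. Call it the *ratio* of the wall. Around any cell of codimension two, the jumps of $\nabla h$ sum to zero.

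Let $S\ge4$. The cells of codimension two have $(|M|,|M'|)=(2,2)$, $(3,1)$ or $(1,3)$.

Around a cell of type $(2,2)$ there are four walls with two independent normals, so opposite walls have equal ratios. The set $\{x:M(x)=\{m,m'\}\}$ is convex, and the walls in it are linked through cells of type $(2,2)$. Their ratio therefore depends only on the edge $\{m,m'\}$.

Each triangle of the first triangulation occurs as $M$ on a cell of type $(3,1)$. Around this cell, the jumps of $\nabla h_+$ are the three oriented sides of the triangle. Their only linear relation is that they sum to zero, so the three ratios agree.

Since $\dim P\ge2$, any two edges of the triangulation are linked by a chain of triangles sharing edges. All walls of $h_+$ thus have one ratio $s$. Likewise all walls of $h_-$ have one ratio $s'$. The gradient of $h-sh_+-s'h_-$ has no jumps, which proves (a).

Under the hypothesis of (b), we have

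$$
P-P=\operatorname{Newt}(h)-\operatorname{Newt}(h)=(s+s')(P-P),
$$

so $s+s'=1$.

It remains to prove (b) for $S=3$. Move the origin to a point where the three $\ell_p$ agree. All cells are then cones, so $h$ and $h'$ are, up to constants, the support functions of their polytopes. Hence $h'(x)-h(-x)$ is constant.

If the three walls of $h_+$ have ratios $s_i$, the opposite walls, which belong to $h_-$, therefore have ratios $1-s_i$. Let $v_1,v_2,v_3$ be the oriented sides of $P$. Summing the jumps gives $\sum(2s_i-1)v_i=0$. So the $s_i$ agree, and we conclude as before. ∎

### A.3. At most two solutions

Call $p\in\Sigma$ *exposed* by $\omega$ if $M(x)=\{p\}$ or $M'(x)=\{p\}$ for some $x$. The vertices of $P$ are always exposed. Call $\omega$ *full* if it is generic and exposes every point of $\Sigma$.

For $m\ne n$, let $\mathcal O_{mn}$ be the open convex cone of weights with a unique maximum at $m$ and a unique minimum at $n$. Thus $\omega\in\mathcal O_{mn}$ means $0\in U_{mn}$.

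*Every $\mathcal O_{mn}$ contains a full weight.* To see this, start from $\omega(p)=-|p-m|^2$ and lower $\omega(n)$ until it is the unique minimum. Each $p\ne n$ is then exposed at $x=2(p-m)$, and $n$ is exposed at $x=0$. These properties survive a small generic perturbation.

**Proposition 2.** *Let $\omega$ be full. For every solution $X=ab^T$, either $h_a-h_+$ is affine (direct type) or $h_a-h_-$ is affine (inverted type). There is at most one solution of each type.*

*Proof.* By (13), (7) and (9), the supports of $a$ and $b$ both have convex hull $Q$. By Lemma 2(b), $h_a-sh_+-(1-s)h_-$ is affine for some $s\in[0,1]$.

The gradients of $h_a$ lie in $\Omega$, so their jumps lie in $\kappa\mathbb Z^d$. Hence $s(p-p')\in\kappa\mathbb Z^d$ for every edge $\{p,p'\}$ of either triangulation. These edges form a connected graph on $\Sigma$, because $\omega$ is full and both triangulations contain the vertices of $P$. So $s(\Sigma-\Sigma)\subset\kappa\mathbb Z^d$. By the definition of $\kappa$, the number $s$ is an integer, and so equals $0$ or $1$.

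Let $ab^T$ and $\tilde a\tilde b^T$ be solutions of direct type. Rescale the factors so that $a(q_0)=\tilde a(q_0)$ at a vertex $q_0$ of $Q$. Put $e=\tilde a-a$ and $e'=b-\tilde b$. Then

$$
e\star\tilde b=a\star e'.
$$

By Lemma 1, either $e=e'=0$, or both are nonzero and

$$
\psi(x):=h_e(x)-h_a(x)=h_{e'}(-x)-h_{\tilde b}(-x).
$$

Assume the latter. The first expression shows that $\psi$ is convex near every point with $|M|=1$. The second shows that it is convex near every point with $|M'|=1$. The remaining points lie in finitely many affine subspaces of codimension at least two. So $\psi$ is convex on almost every line, and by continuity it is convex.

The support of $e$ lies in $Q=\operatorname{Newt}(h_a)$, so $\psi$ is bounded above. It is therefore constant. Then $\operatorname{Newt}(h_e)=Q$, which contradicts $e(q_0)=0$.

For the inverted type, exchange $M$ and $M'$. ∎

A solution of direct type forces $Q=P+\tau$, and leads at $(m+\tau,n+\tau)$ on $U_{mn}$. A solution of inverted type forces $Q=c-P$, and leads at $(c-n,c-m)$. The vectors $\tau$ and $c$ depend only on $P$ and $Q$.

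### A.4. Rational solutions

**Proposition 3.** *Every rational solution is trivial.*

*Proof.* By integrality, the entries of $X$ lie in $R$. Let $\Delta$ be the convex hull of the standard basis $\{e_n\}$ of $\mathbb R^\Sigma$. By (14), the exponents occurring in $X$ have convex hull $\Delta-\Delta$. Its lattice points are $0$ and the $e_m-e_n$, so

$$
X=X_0+\sum_{m\ne n}X_{mn}\frac{\lambda(m)}{\lambda(n)}
$$

with complex matrices $X_0,X_{mn}$.

Formula (16) defines an action of the divisible group $(\mathbb C^*)^d$ on the rational solutions. There are at most two of these, so the action is trivial. Thus $X(q,q')$ has grade $q-q'$, and $X_0$ is diagonal.

Take a full weight in $\mathcal O_{mn}$. Every entry of $X$ other than the one leading on $U_{mn}$ has degree less than $\omega(m)-\omega(n)$. By (15), $X_{mn}$ has exactly one nonzero entry. It equals $W(m,n)/\Gamma(q,q')$ and sits at the leading position $(q,q')$. To obtain (12), we must show that one motion accounts for all these positions.

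If $S=3$, then $Q$ cannot be a translate of both $P$ and $-P$. The type of $X$ is then the same for all full weights, and we are done.

Let $S\ge4$. Since $R$ is a unique factorization domain, $X=ab^T$ with $a,b$ over $R$. Let $\Pi_a,\Pi_b$ be the convex hulls of the exponents occurring in $a$ and $b$. By (14),

$$
\Pi_a+\Pi_b=\Delta-\Delta.
$$

Apply Lemma 2(a) to their support functions, with $\{e_n\}$ in place of $\Sigma$. For this set a generic weight can be removed by translating the variable. It follows that $\Pi_a$ is a translate of $s\Delta-s'\Delta$. As its vertices are integral, $s,s'\in\{0,1\}$.

If $\Pi_a$ were a point, $a$ would be a monomial times a complex vector. Then $X_{mn}$ would have a nonzero entry in every row belonging to the support of $a$. This is impossible, since that support has more than one point. Likewise $\Pi_b$ is not a point.

After moving a monomial between the factors, we therefore have complex vectors $a_n,b_n$ such that either

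$$
a=\sum_m a_m\lambda(m),\qquad b=\sum_n b_n\lambda(n)^{-1},
$$

or the same holds with $\lambda$ and $\lambda^{-1}$ exchanged.

In the first case $X_{mn}=a_mb_n^T$. So $a_m$ and $b_n$ are supported at single points $q_m$ and $q_n'$, and $q_m-m=q_n'-n$ whenever $m\ne n$. Since $S\ge3$, this common value is a constant $\tau$, and (12) holds for the shift by $\tau$.

In the second case $X_{mn}=a_nb_m^T$, and $q_n+n=q_m'+m$ is a constant $c$. Then (12) holds for the inversion $n\mapsto c-n$. ∎

### A.5. Irrational solutions

**Proposition 4.** *Suppose some solution is not rational. Then no solution is rational, $\Sigma$ is the vertex set of a parallelogram, and $Q=\sigma P$ for a shift $\sigma$ with $\operatorname{cr}(\Gamma^\sigma)=\operatorname{cr}(\Gamma)$.*

*Proof.* The Galois group of $K/K_0$ permutes the solutions. By Proposition 2 there are exactly two, $X_1$ and $X_2$, and they are conjugate. Both types occur, so $Q=P+\tau=c-P$. Put $c_0=c-\tau$, so that $P=c_0-P$.

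Write

$$
X_1-X_2=\sqrt D\,Y,
$$

where $D\in R$ is squarefree and not a square, and $Y$ has entries in $K_0$. By integrality, the entries of $X_1+X_2$ and the elements $DY(q,q')^2$ lie in $R$. Since $D$ is squarefree, the entries of $Y$ lie in $R$.

The map (16) changes $X_1-X_2$ at most by a sign, so each $DY(q,q')^2$ is homogeneous for the grading. A factor of a nonzero homogeneous element is homogeneous. Hence $D$ is homogeneous.

*Step 1. The function $\omega\mapsto\deg_\omega D$ is linear on $\mathcal O_{mn}$ whenever $m+n\ne c_0$.*

Let $\omega\in\mathcal O_{mn}$ be generic. By (15), the coefficient of $\lambda(m)/\lambda(n)$ in $(X_1+X_2)(q,q')$ is $W(m,n)/\Gamma(q,q')$ times the number of solutions leading at $(q,q')$ on $U_{mn}$. This coefficient does not depend on $\omega$.

The two leading positions are therefore the same as for a full weight, namely $(m+\tau,n+\tau)$ and $(c-n,c-m)$. They differ when $m+n\ne c_0$. The leading entries then do not cancel in $X_1-X_2$, and

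$$
\tfrac12\deg_\omega D+\max_{q,q'}\deg_\omega Y(q,q')=\omega(m)-\omega(n). \tag{17}
$$

By continuity, (17) holds throughout $\mathcal O_{mn}$. Both terms on the left are convex and positively homogeneous in $\omega$, so both are linear there.

*Step 2. The set $\Sigma$ is the vertex set of a parallelogram.*

There are $m\neq n$ with $m+n\ne c_0$. If $D$ were a constant times a monomial, a comparison of gradients in (17) would show that its exponents are even. Then $D$ would be a square. So $D$ has at least two terms.

Consequently $\deg_\omega D$ fails to be differentiable on a relatively open part of some rational hyperplane. Choose $\omega$ there whose entries satisfy, up to scaling, only one rational linear relation.

Since $D$ is homogeneous, differentiability also fails at each tilted weight $(\ell_p(x))_{p\in\Sigma}$. By Step 1, $U_{mn}$ is empty unless $m+n=c_0$. On $U_{mn}$ we have $h_+-h_-=\ell_m+\ell_n$. The continuous piecewise affine function $h_+(x)-h_-(x)-c_0\cdot x$ thus has zero gradient on every open cell, and is constant.

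It follows that the exposed points fall into disjoint pairs $\{p,c_0-p\}$, all with the same sum $\omega(p)+\omega(c_0-p)$. Three pairs would give two independent rational relations. So at most four points are exposed.

The polytope $P$ is centrally symmetric, has dimension at least two, and has all its vertices exposed. It is therefore a parallelogram, and its vertices are the only exposed points.

The two pair sums are equal, so for some $x$ the values $\ell_p(x)$ at the four vertices agree. The maximum and minimum over $\Sigma$ are always attained at exposed points. Hence all the $\ell_p(x)$, $p\in\Sigma$, agree. A fifth point of $\Sigma$ would be a rational affine combination of the vertices, and would give a second relation on $\omega$. Thus $\Sigma=\{m,m',n,n'\}$ with $m+m'=n+n'$.

*Step 3. The cross-ratios agree.*

Now take a generic $\omega$ with $\omega(m)+\omega(m')>\omega(n)+\omega(n')$. It is full. At some $x$ we have $\ell_m=\ell_{m'}>\ell_n=\ell_{n'}$, so the four sets $U_{mn},U_{mn'},U_{m'n},U_{m'n'}$ are nonempty.

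Let $X$ be the solution of direct type, and let $\sigma$ be the shift by $\tau$. Form the cross-ratio of the four relations (15). The entries of $X$ cancel because $X$ has rank one, and the values of $\lambda$ and $f$ cancel too. So $\operatorname{cr}(\Gamma^\sigma)-\operatorname{cr}(\Gamma)$ has negative degree. Being a complex number, it is zero. ∎

### A.6. End of the proof

Under hypothesis (i) of Theorem 2, Proposition 4 shows that every solution over $K$ is rational.

Under hypothesis (ii), an irrational solution could occur only with $\sigma=\mathrm{id}$. In that case $Q=P$, and $\Omega$ contains the four vertices $\Sigma$. Then $(\lambda f)(\bar f/\lambda)^T$ is a rational solution, contrary to Proposition 4.

So in both cases every solution over $K$ is rational, and by Proposition 3 it is trivial.

Consider the pairs $(\lambda,X)$, with $\lambda\in(\mathbb C^*)^\Sigma$ and $X$ a complex matrix of rank one, that satisfy (8) and violate (12) for each of the at most two motions with $\sigma P=Q$. They form a quasi-affine variety. We have shown that the generic fibre of its projection to $\lambda$ is empty. The image is therefore not Zariski dense, and it meets the torus in a null set. Discard these null sets for the finitely many choices of $\Omega$.

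For any remaining mask, let $g$ be an object with $I_g=I_f$ whose support $\Omega$ lies in a coset of $\kappa\mathbb Z^d$. Then $X=(\lambda g)(\lambda g)^*$ satisfies (12) for some motion $\sigma$. Comparing the nonzero entries gives $\Omega=\sigma\Sigma$.

Define $u$ by (5), with $g$ in place of $f_\sigma$. Then (12) becomes (3), and $C_g(0)=C_f(0)$ becomes (4). So $\sigma$ is a symmetry and $g$ is a trivial associate of $f$. ∎
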